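# Tight Sample Complexity of Region-of-Attraction Estimation with Fixed-Degree Sums of Squares and a Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** The region of attraction of a discrete-time system with $n\ge2$ states can be estimated by fitting a sum of squares of degree $2q$ to samples of a truncated converse Lyapunov function. The known guarantee for this fit needs a number of trajectories that grows like $n^{2q}$. We determine how far this number can be reduced when the estimate may omit a relative margin $\gamma$ of the Lyapunov level, assuming that some sum of squares of degree $2q$ fits to within a quarter of that margin. For fixed $q$, independent samples and worst-case sampling distributions, the optimal number of trajectories for accuracy $\epsilon$ and confidence $1-\delta$ is of order
$$\epsilon^{-1}\big(\min\{n^{2q},\,n^q/\gamma^2\}+\log\delta^{-1}\big).$$
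The lower bound holds for every estimator, even if it observes entire trajectories. The semidefinite fit, cut at a fixed level, attains the bound up to a factor of order $\log^2\epsilon^{-1}$. Nonnegativity alone does not give this saving: for fixed $q\ge2$ and a margin of order $n^{-1/2}$, the sample size grows like $n^{q+1}$ for sums of squares but at least like $n^{2q}$ for nonnegative polynomials.

## I. Introduction

Sampling makes it possible to estimate the region of attraction of systems that are too large, or too poorly known, for an algebraic analysis. Its cost is the number of trajectories. A useful estimate must exclude most unstable initial conditions and retain most stable ones.

Cunis [1] treats these requirements in two stages. A sum of squares of degree $2q$ is first fitted to the truncated Lyapunov function of [2]. Its level is then adjusted on fresh samples. The second stage guarantees exclusion with a sample size independent of dimension and degree. Retention depends on the first stage, for which [1] prescribes
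$$N_1\ \ge\ \frac{e}{e-1}\,\epsilon^{-1}\big(n_{2q}+\log\delta^{-1}\big),\qquad n_{2q}=\binom{n+2q}{2q}.\tag{1}$$
The same coefficient count appears in a priori bounds for reachable sets described by ellipsoids [3] and Christoffel functions [4]. For general convex scenario programs, the dependence on the number of variables cannot be improved [5]; see [6] for recent sharp results.

Two features of [1] play no role in (1). The Gram matrix of the fit is positive semidefinite, and the convergence theorem only asks the estimate to cover a slightly smaller sublevel set. In this paper, we show that together they allow $n_{2q}$ to be replaced by
$$d=\min\{n_{2q},\ n_q/\gamma^2\},\tag{2}$$
where $\gamma$ is the relative gap between the two levels. We assume that the degree is high enough for some sum of squares to fit within a quarter of this gap. For fixed degree and margin, the dependence on the number of states drops from $n^{2q}$ to $n^q$.

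Our main result, Theorem 2, states that (2) is the limit for independent samples from worst-case distributions. Its upper and lower bounds agree up to a constant as soon as any one of $q$, $n$ and $\gamma$ is fixed. Theorem 1 shows that, at fixed confidence, the unmodified algorithm of [1] is within a factor of order $\log^2\epsilon^{-1}$ of the upper bound. Theorem 3 shows that the upper bound fails for nonnegative polynomials of degree four or more.

Section II defines the estimation problem and Section III collects the tools. Section IV analyzes the sum-of-squares fit. Section V proves the minimax bounds, and Section VI gives two examples.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $e_i$ for the unit vectors, and $t_+=\max\{t,0\}$. Logarithms are natural. The vector $Z_q\{x\}$ lists the $n_q=\binom{n+q}{q}$ monomials of degree at most $q$ in $x\in\mathbb R^n$. The cone of sums of squares is
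$$\Sigma_q=\{x\mapsto Z_q\{x\}^{\mathrm T}\Theta Z_q\{x\}\mid\Theta\succeq0\},$$
and $\mathcal P_q\supseteq\Sigma_q$ is the cone of polynomials of degree at most $2q$ that are nonnegative on $\mathbb R^n$. The letters $c,C$ denote positive absolute constants whose values may change. As usual, estimators and suprema of empirical processes are taken to be measurable. Throughout,
$$n\ge2,\quad q\ge1,\quad \gamma\in(0,\tfrac12],\quad\epsilon\in(0,\tfrac1{16}],\quad\delta\in(0,\tfrac18].$$

## II. Problem Statement

We adopt the setting of [1]. The unknown dynamics are
$$x_{k+1}=Ax_k+\phi(x_k),\qquad x_k\in\mathbb R^n.\tag{3}$$

**Assumption 1.** The map $\phi$ is Lipschitz, $\phi(0)=0$, and the origin is a locally asymptotically stable equilibrium of (3).

Let $\mathcal R_\infty$ be the region of attraction of the origin. Take $\tilde p\in\mathbb N$ and $\tilde r>0$ such that $\|x_k\|<\|x_0\|$ whenever $0<\|x_0\|<\tilde r$ and $\tilde p\le k<2\tilde p$. For $p\ge\tilde p$, put
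$$V_p(x_0)=\sum_{k=0}^p\|x_k\|^2,\qquad c_p=(p+1)\tilde r^2,\qquad\mathcal R_p=\{V_p<c_p\}.$$
The union of these sets is $\mathcal R_\infty$ [2]. We also define
$$\mathcal R_p^\gamma=\{V_p\le(1-\gamma)c_p\}.$$
This is the set $\mathcal R^\nu$ of [1, Sec. V], with level gap $\mu=\gamma c_p$.

An *instance* consists of a system satisfying Assumption 1, numbers $\tilde p,\tilde r,p$ as above, a compact set $\mathcal D\supsetneq\mathcal R_p$, and random variables $\breve x\in\mathcal R_p$ and $\hat x\in\mathcal D\setminus\mathcal R_p$ with arbitrary distributions. The residual of a polynomial $v$ is
$$g(v,x)=\begin{cases}|v(x)-V_p(x)|,&x\in\mathcal R_p,\\ c_p-v(x),&x\in\mathcal D\setminus\mathcal R_p.\end{cases}$$

**Assumption 2.** Some $v^*\in\Sigma_q$ satisfies $g(v^*,x)\le\gamma c_p/4$ for all $x\in\mathcal D$.

Every instance satisfies Assumption 2 for all sufficiently large $q$ [1, Sec. V-A]. The convergence proof of [1] selects the degree by the same condition, with $1/2$ in place of $1/4$.

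**Definition 1.** A set $R\subset\mathbb R^n$ is *$\epsilon$-accurate* if
$$\mathrm P\{\hat x\in R\}\le\epsilon\qquad\text{and}\qquad\mathrm P\{\breve x\in\mathcal R_p^\gamma\setminus R\}\le\epsilon.$$

These are the inner and outer requirements of [1], except that we do not condition on $\breve x\in\mathcal R_p^\gamma$. That event has probability one in our lower bounds.

An *estimator* knows $n,q,\gamma,\epsilon,\delta,p,c_p$ and $\mathcal D$. It observes the trajectories from $N$ copies of $\breve x$ and $N$ copies of $\hat x$, all independent. It may randomize and may return a set of any shape.

**Problem 1.** Find the least $N$, denoted $N^*$, for which some estimator returns an $\epsilon$-accurate set with probability at least $1-\delta$ on every instance satisfying Assumption 2.

### Objectives

We address three questions.

1. **Sufficiency:** How many samples does the sum-of-squares fit need?
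2. **Necessity:** Can another estimator, with access to the full trajectories, use fewer?
3. **Structure:** Does the answer change if $\Sigma_q$ is replaced by $\mathcal P_q$?

### Related work

Lower bounds for sampling-based reachability in the Hausdorff distance are given in [7]. They concern geometric classes of sets, whereas Problem 1 concerns a polynomial model and errors in probability. Margins were used to reduce scenario sample sizes by Lauer [8], through Rademacher complexities controlled by norms of the decision variables.

The closest precedent for (2) is due to Cheng, Hsieh and Yeh [9]. They bound the fat-shattering dimension of $m\times m$ quantum measurements $0\preceq E\preceq I$ at scale $\gamma$ by $O(m/\gamma^2)$. Our problem differs in two ways. There is no bound on the Gram matrix or on the size of $\mathcal D$. Moreover, a lower bound can only use vectors of the form $Z_q\{x\}$, and it must withstand the information in a whole trajectory.

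Several of our tools are established ones. Gaussian rank reduction for semidefinite programs is from [10], [11]. Random projection as an explanation of margin bounds is from [12], and sign counting for low-rank matrices is used in [13]. The rare-point argument for lower bounds is from [14]. Theorem 3 is a statistical counterpart of Blekherman's comparison of the volumes of the two cones [15].

## III. Mathematical Background

### A. Results from learning theory

We use three published results. The first is Warren's bound [16], in the form that allows zero signs [17].

**Lemma 1.** If $M\ge s$, then $M$ real polynomials of degree at most two in $s$ variables attain at most $(16eM/s)^s$ sign vectors in $\{-1,0,1\}^M$.

The second is the relative deviation bound of Vapnik and Chervonenkis [18, Thm. 5.1].

**Lemma 2.** Let $\mathcal E$ be a class of sets with at most $G$ distinct intersections with any set of $2N$ points. Let $P_N$ be the empirical measure of $N$ independent samples from $P$, and put $\lambda=N^{-1}\log(4G/\delta)$. With probability at least $1-\delta$, every $E\in\mathcal E$ satisfies $P(E)-P_N(E)\le2\sqrt{\lambda P(E)}$, and hence
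$$P(E)\le2P_N(E)+4\lambda.$$

The third concerns classes $\mathcal H$ of *partial* classifiers, which take values in $\{0,1,\star\}$ [19]. A finite set is *shattered* if each of its $\{0,1\}$-labellings is the restriction of a member of $\mathcal H$.

**Lemma 3** ([20, Sec. 2.4]). Suppose that $\mathcal H$ shatters no set of more than $M$ points. There is a learning rule with the following property. Given $N$ independent samples from a distribution of $\{0,1\}$-labelled points on which some member of $\mathcal H$ has zero error, its error is at most $C(M+\log(2/\delta))/N$ with probability at least $1-\delta$.

### B. Rank reduction

For $r\in\mathbb N$, put $s_r=\min\{n_{2q},rn_q\}$. If $rn_q<n_{2q}$, let $\mathcal U_r$ be the set of sums of $r$ squares of polynomials of degree at most $q$. Otherwise, let $\mathcal U_r$ be the set of all polynomials of degree at most $2q$. In both cases $u\in\mathcal U_r$ is described by $s_r$ real parameters, and each value $u(x)$ is a polynomial of degree at most two in them.

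**Lemma 4.** For $v\in\Sigma_q$ there is a random $\tilde v\in\mathcal U_r$ such that, for each $x\in\mathbb R^n$ and $\tau\in(0,1)$,
$$(1-\tau)v(x)\le\tilde v(x)\le(1+\tau)v(x)\tag{4}$$
holds with probability at least $1-2\exp(-r\tau^2/8)$.

*Proof.* If $rn_q\ge n_{2q}$, take $\tilde v=v$. Otherwise, let $\Theta\succeq0$ be a Gram matrix of $v$, draw independent standard Gaussian vectors $\zeta_1,\dots,\zeta_r$, and set
$$\tilde v(x)=\frac1r\sum_{j=1}^r\langle\zeta_j,\Theta^{1/2}Z_q\{x\}\rangle^2.$$
Then $\tilde v(x)$ is distributed as $v(x)\chi_r^2/r$. The claim is the standard tail bound for $\chi^2_r$ [21, Ex. 2.11]. ∎

The error in (4) is relative, which is why no bound on $\Theta$ will be needed.

## IV. Methodology

### A. Randomized Algorithm

The algorithm of [1] draws $N_1$ copies each of $\breve x$ and $\hat x$ and solves
$$\min_{v\in\Sigma_q}\ \max_{i\le N_1}\ \max\{g(v,\breve x^{(i)}),\,g(v,\hat x^{(i)})\}.\tag{5}$$
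Call $v\in\Sigma_q$ a *fit* if its cost in (5) is at most $\gamma c_p/4$. Under Assumption 2, $v^*$ is a fit, and therefore so is every minimizer.

Having selected a fit $v$, the algorithm draws $N_2$ fresh copies $\bar x^{(j)}$ of $\hat x$ and returns
$$R_{N,q}=\{v<c^N\},\qquad c^N=\min_{j\le N_2}v(\bar x^{(j)}).$$
We leave the algorithm unchanged. Rank reduction enters only its analysis.

### B. Accuracy & Reliability

We first bound the violation probability of all feasible sums of squares at once.

**Proposition 1.** Let $z^{(1)},\dots,z^{(N)}$ be independent copies of a random vector $z\in\mathbb R^n$. Let $a:\mathbb R^n\to[0,\infty)$ and $b:\mathbb R^n\to[0,\infty]$ be measurable. For $\theta\in(0,1]$, put $r=\lceil72\theta^{-2}\log(16/\epsilon)\rceil$ and suppose that
$$N\ge\frac{16}\epsilon\Big(s_r\log\frac{1024}\epsilon+\log\frac4\delta\Big).\tag{6}$$
With probability at least $1-\delta$, every $v\in\Sigma_q$ with $a\le v\le b$ at all samples satisfies
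$$\mathrm P\Big\{\frac{a(z)}{1+\theta}\le v(z)\le(1+\theta)b(z)\Big\}\ge1-\epsilon.$$

*Proof.* Write $s=s_r$ and $\tau=\theta/(2+\theta)$. Then $(1+\tau)/(1-\tau)=1+\theta$ and $\tau\ge\theta/3$. Hence (4) fails at any given point with probability at most $\epsilon/8$. For $u\in\mathcal U_r$, define
$$E(u)=\{x\mid u(x)<(1-\tau)a(x)\ \text{ or }\ u(x)>(1+\tau)b(x)\}.$$

The intersection of $E(u)$ with $2N$ given points is determined by the signs of at most $4N$ polynomials of degree at most two in the parameters of $u$. By Lemma 1, we may take $G=(64eN/s)^s$ in Lemma 2. The inequality $\log(et)\le t$, with $t=\epsilon N/(16s)$, gives
$$\log G\le\frac{\epsilon N}{16}+s\log\frac{1024}\epsilon.$$
Thus $\lambda\le\epsilon/8$ by (6). With $P$ the distribution of $z$, it follows that
$$P(E(u))\le2P_N(E(u))+\epsilon/2\qquad\text{for all }u\in\mathcal U_r\tag{7}$$
with probability at least $1-\delta$.

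Fix a sample satisfying (7) and any $v\in\Sigma_q$ with $a\le v\le b$ on it. Let
$$F=\{x\mid v(x)<a(x)/(1+\theta)\ \text{ or }\ v(x)>(1+\theta)b(x)\},$$
and take $\tilde v$ from Lemma 4. A sample point at which (4) holds lies outside $E(\tilde v)$. A point of $F$ at which (4) holds lies inside $E(\tilde v)$. Setting $u=\tilde v$ in (7) and averaging over $\tilde v$ therefore gives
$$(1-\epsilon/8)P(F)\le\epsilon/4+\epsilon/2,$$
so $P(F)\le\epsilon$. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, let $d$ be given by (2), and put
$$L(\epsilon,\delta)=C\epsilon^{-1}\big(d\log^2\epsilon^{-1}+\log\delta^{-1}\big)$$
for a sufficiently large absolute constant $C$.

(a) If $N_1\ge L(\epsilon,\delta)$, then with probability at least $1-\delta$ the set $\{v<(1-\gamma/2)c_p\}$ is $\epsilon$-accurate for every fit $v$.

(b) If $N_2=\lceil\epsilon^{-1}\log(3/\delta)\rceil$ and $N_1\ge L(\delta/(3N_2),\delta/3)$, then $R_{N,q}$ is $\epsilon$-accurate with probability at least $1-\delta$. For fixed $\delta$, this requires $O(d\,\epsilon^{-1}\log^2\epsilon^{-1})$ trajectories in total.

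*Proof.* Divide $v$ and $V_p$ by $c_p$, so that the level is one.

(a) We apply Proposition 1 twice, with $\theta=\gamma/4$ and $\delta/2$ in place of $\delta$. Condition (6) holds because $s_r=O(d\log\epsilon^{-1})$.

First take $z=\hat x$, $a=1-\gamma/4$ and $b=\infty$. Except on a set of $\hat x$-probability at most $\epsilon$,
$$v(\hat x)\ge\frac{1-\gamma/4}{1+\gamma/4}\ge1-\frac\gamma2.$$
Next take $z=\breve x$, $a=0$ and $b=V_p+\gamma/4$. Except on a set of $\breve x$-probability at most $\epsilon$, the condition $\breve x\in\mathcal R_p^\gamma$ implies
$$v(\breve x)\le\Big(1+\frac\gamma4\Big)\Big(1-\frac{3\gamma}4\Big)<1-\frac\gamma2.$$

(b) Put $\epsilon'=\delta/(3N_2)\le\epsilon$. By (a), the set $\{v<1-\gamma/2\}$ is $\epsilon'$-accurate, except with probability $\delta/3$. Condition on a first stage for which this holds.

By a union bound, $c^N\ge1-\gamma/2$ except with probability $N_2\epsilon'=\delta/3$. In that case $R_{N,q}$ contains $\{v<1-\gamma/2\}$ and meets the second requirement of Definition 1.

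For the first requirement, choose $t$ with $\mathrm P\{v(\hat x)<t\}\le\epsilon\le\mathrm P\{v(\hat x)\le t\}$. The requirement holds if $c^N\le t$, and this fails with probability at most $(1-\epsilon)^{N_2}\le\delta/3$. ∎

Unlike (1), Theorem 1 does not require the minimizer to be unique, or (5) to be solved to optimality.

## V. Complexity Analysis

Our main result answers Problem 1.

**Theorem 2.** Let $d=\min\{n_{2q},n_q/\gamma^2\}$ and $\omega=\max\{4^{-q},2^{-n},\gamma^2\}$. For $n\ge2$, $q\ge1$, $\gamma\le1/2$, $\epsilon\le1/16$ and $\delta\le1/8$,
$$c\,\frac{\omega d+\log\delta^{-1}}\epsilon\ \le\ N^*\ \le\ C\,\frac{d+\log\delta^{-1}}\epsilon.$$
In particular, with constants depending only on $q$,
$$N^*\asymp\frac{\min\{n^{2q},\,n^q/\gamma^2\}+\log\delta^{-1}}\epsilon.$$
The lower bound already holds for instances in which $V_p$ coincides on $\mathcal R_p$ with some $v^*\in\Sigma_q$, $\mathcal R_p=\{v^*<c_p\}$, and $\hat x\notin\mathcal R_\infty$ surely.

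The last sentence means that neither approximation error nor the finite horizon causes the lower bound. The proof has three steps:

1. Sums of squares shatter at most $Cd$ points with margin $\gamma$.
2. There are $c\,\omega d$ points at which their values can be set independently to exactly $1\pm2\gamma$.
3. Such polynomials can be realized by systems in which one trajectory reveals at most one of these values.

### A. Shattering with a Margin

For $v\in\Sigma_q$, define the partial classifier
$$h_v(x)=\begin{cases}1,&v(x)\le(1-3\gamma/4)c_p,\\0,&v(x)\ge(1-\gamma/4)c_p,\\\star,&\text{otherwise.}\end{cases}$$

**Proposition 2.** The class $\{h_v\mid v\in\Sigma_q\}$ shatters no set of more than $Cd$ points.

*Proof.* Normalize $c_p=1$. Put $\tau=\gamma/4$, $r=\lceil128\gamma^{-2}\log20\rceil$ and $s=s_r=O(d)$. Then (4) fails at any given point with probability at most $1/10$, and
$$(1+\tau)(1-3\gamma/4)<1-\gamma/2<(1-\tau)(1-\gamma/4).$$

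Suppose that $M\ge s$ points are shattered. Given a labelling, take $v$ realizing it and apply Lemma 4. The indicator of $\{\tilde v<1-\gamma/2\}$ differs from the labelling at no more than $M/10$ points in expectation. Hence some $u\in\mathcal U_r$ achieves this.

By Lemma 1, these indicators produce at most $(16eM/s)^s$ labellings. A Hamming ball of radius $M/10$ has at most $2^{M/2}$ elements, since the binary entropy of $1/10$ is less than $1/2$. Therefore
$$2^M\le2^{M/2}(16eM/s)^s.$$
With $t=M/s$ this reads $2^{t/2}\le16et$, which forces $t<20$. ∎

### B. Polynomials with Independent Values

Shattering alone does not give a lower bound. The estimator sees real numbers, and a single value of $V_p$ could identify the whole polynomial. We therefore prescribe the values exactly.

**Definition 2.** Let $\mathcal K$ be $\Sigma_q$ or $\mathcal P_q$. A *$\gamma$-family of size $M$ in $\mathcal K$* consists of points $\xi_1,\dots,\xi_M\in\mathbb R^n$ and polynomials $w_\sigma\in\mathcal K$, indexed by $\sigma\in\{-1,1\}^M$, such that

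1. $w_\sigma(\xi_i)=1+2\gamma\sigma_i$ for all $i$;
2. $w_\sigma$ vanishes on the axis $\mathbb Re_n$;
3. $\sqrt{w_\sigma}$ is locally Lipschitz.

The third condition is automatic in $\Sigma_q$, where $\sqrt{w_\sigma}$ is the norm of a polynomial map.

For an array $T$ indexed by $\{1,\dots,k\}^t$, let $\|T\|$ be the maximum of the associated multilinear form over $t$ unit vectors. For $t=2$ this is the spectral norm. The next lemma is proved in the Appendix.

**Lemma 5.** Let $t\ge2$, $k\ge1$ and $K_t=\sqrt{8(1+t\log(1+4t))}$. There is a set $J\subseteq\{1,\dots,k\}^t$ with $|J|\ge k^t/2$ such that every assignment of signs to $J$ extends to a $\pm1$ array $T$ with $\|T\|\le K_t\sqrt k$.

Note that $K_2<7$. We also use an elementary fact. An $m$-dimensional space of functions has $m$ linearly independent point evaluations. It therefore has *nodes* $y_1,\dots,y_m$ and a *dual basis* $\ell_1,\dots,\ell_m$, with $\ell_i(y_i)=1$ and $\ell_i(y_j)=0$ for $i\ne j$.

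**Proposition 3.** There is a $\gamma$-family in $\Sigma_q$ of size $M\ge c\,\omega d$.

*Proof.* We give two constructions and take the larger.

*Diagonal Gram matrices.* The polynomials of degree at most $q$ that vanish on $\mathbb Re_n$ form a space of dimension $M=n_q-q-1$. Since $n_q\ge(q+1)(q+2)/2$, we have $M\ge n_q/3$. Take nodes $\xi_i$ and a dual basis $\ell_i$ of this space. Then
$$w_\sigma=\sum_{i=1}^M(1+2\gamma\sigma_i)\ell_i^2$$
defines a $\gamma$-family. Now $n_q\ge\gamma^2d$, and
$$\frac{n_{2q}}{n_q}=\prod_{j=1}^n\frac{2q+j}{q+j}\le2^n.$$
Hence $M\ge\max\{\gamma^2,2^{-n}\}\,d/3$. This settles the case $n=2$, where $2^{-n}\ge4^{-q}$.

*Off-diagonal Gram matrices.* Let $n\ge3$ and $n'=\lfloor(n-1)/2\rfloor$. Let $y,y'\in\mathbb R^{n'}$ be the first two blocks of coordinates of $x$. Neither contains the last coordinate.

The polynomials of degree at most $q$ on $\mathbb R^{n'}$ that vanish at zero form a space of dimension $m=\binom{n'+q}q-1$. Take nodes $y_1,\dots,y_m$ and a dual basis $\ell=(\ell_1,\dots,\ell_m)^{\mathrm T}$. For $S\in\mathbb R^{m\times m}$, set
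$$w_S(x)=\frac12\begin{bmatrix}\ell(y)\\\ell(y')\end{bmatrix}^{\mathrm T}\begin{bmatrix}I&2\gamma S\\2\gamma S^{\mathrm T}&I\end{bmatrix}\begin{bmatrix}\ell(y)\\\ell(y')\end{bmatrix}.\tag{8}$$
This polynomial vanishes on $\mathbb Re_n$, belongs to $\Sigma_q$ if $2\gamma\|S\|\le1$, and satisfies
$$w_S(y_i,y_j,0)=1+2\gamma S_{ij}.$$

Choose
$$k=\min\big\{m,\ \max\{1,\lfloor(14\gamma)^{-2}\rfloor\}\big\}\ \ge\ \min\{m,\ \gamma^{-2}/392\}.$$
Let $S$ have $\lfloor m/k\rfloor$ diagonal blocks of size $k\times k$ and zeros elsewhere. In each block, prescribe arbitrary signs on the set $J$ of Lemma 5 and extend them as in that lemma.

If $k\ge2$, then $2\gamma\|S\|\le14\gamma\sqrt k\le1$. If $k=1$, then $2\gamma\|S\|=2\gamma\le1$. The points $(y_i,y_j,0)$ at the prescribed positions thus form a $\gamma$-family of size
$$M\ge\Big\lfloor\frac mk\Big\rfloor\frac{k^2}2\ge\frac{mk}4\ge\frac{\min\{m^2,\ m/\gamma^2\}}{1568}.$$

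It remains to compare $m$ with $n_q$. Since $2n'\ge n-2$, the first factor in
$$\binom{n'+q}q\Big/n_q=\prod_{j=1}^q\frac{n'+j}{n+j}$$
is at least $1/3$ and the others are at least $1/2$. As $m\ge\frac12\binom{n'+q}q$, we obtain $m\ge2^{-q}n_q/3$. Every monomial of degree at most $2q$ is a product of two of degree at most $q$, so $n_{2q}\le n_q^2$. Therefore $\min\{m^2,m/\gamma^2\}\ge4^{-q}d/9$. ∎

### C. Realization by Dynamic Systems

**Proposition 4.** Suppose that $\mathcal K$ contains a $\gamma$-family of size $M\ge1$. Consider the instances in which, for some $v^*\in\mathcal K$,
$$\mathcal R_p=\{v^*<c_p\},\qquad V_p=v^*\text{ on }\mathcal R_p,\qquad\hat x\notin\mathcal R_\infty\text{ surely}.$$
Any estimator that is $\epsilon$-accurate with probability at least $1-\delta$ on all of them has
$$N\ge\max\Big\{\frac M{64\epsilon},\ \frac{\log\delta^{-1}}{9\epsilon}\Big\}.$$

*Proof.* After a dilation of $\mathbb R^n$, we may assume that $\|\xi_i\|^2\le\gamma$ for all $i$. By Definition 2, the points $\xi_i$ are distinct and lie off the axis $\mathbb Re_n$.

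*The systems.* Let $\pi$ be the projection onto the closed unit ball and put $\kappa=1+2/\gamma$. Take $A=0$ and
$$\phi_\sigma(x)=\Big(\sqrt{w_\sigma(\pi(x))}+\kappa\big(|\langle e_n,x\rangle|-1\big)_+\Big)e_n.\tag{9}$$
This map is globally Lipschitz and fixes the origin. Every trajectory is on the axis after one step. There the dynamics are
$$te_n\mapsto\kappa(|t|-1)_+e_n,$$
which does not depend on $\sigma$. Points with $|t|\le1$ are mapped to zero. If $t\ge1+\gamma/2$, then $\kappa(t-1)\ge t$, so $te_n\notin\mathcal R_\infty$.

There are finitely many $w_\sigma$, and all vanish at zero. We can thus choose $p\ge2$ such that every $w_\sigma$ is at most one on the ball of radius $\tilde r=(p+1)^{-1/2}$. Trajectories from this ball reach zero in two steps. Hence Assumption 1 holds, $\tilde p=2$ is a valid choice, and $c_p=1$.

Put $v^*(x)=\|x\|^2+w_\sigma(x)$, which lies in $\mathcal K$. If $v^*(x_0)<1$, then $x_1=\sqrt{w_\sigma(x_0)}\,e_n$ and $x_2=0$, so $V_p(x_0)=v^*(x_0)$. If $v^*(x_0)\ge1$, then either $\|x_0\|\ge1$ or $\|x_0\|^2+\|x_1\|^2=v^*(x_0)$, and in both cases $V_p(x_0)\ge1$. Thus $\mathcal R_p=\{v^*<1\}$, and $V_p=v^*$ on this set. Let $\mathcal D$ be the closed ball of radius two.

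If $\sigma_i=-1$, then $V_p(\xi_i)=\|\xi_i\|^2+1-2\gamma\le1-\gamma$, so $\xi_i\in\mathcal R_p^\gamma$. If $\sigma_i=1$, then $\xi_i\notin\mathcal R_\infty$, because $\sqrt{1+2\gamma}\ge1+\gamma/2$. Also $2e_n\notin\mathcal R_\infty$.

*The distributions.* Put $\beta=16\epsilon/M$. For each sample, draw an independent index $\iota$ that equals each of $1,\dots,M$ with probability $\beta$ and is zero otherwise. Set
$$\breve x=\begin{cases}\xi_\iota,&\iota\ge1,\ \sigma_\iota=-1,\\0,&\text{otherwise,}\end{cases}\qquad\hat x=\begin{cases}\xi_\iota,&\iota\ge1,\ \sigma_\iota=1,\\2e_n,&\text{otherwise.}\end{cases}$$
The entire trajectory of a sample is determined by its index $\iota$ and, if $\iota\ge1$, by $\sigma_\iota$. The data $p,c_p,\mathcal D$ do not depend on $\sigma$.

*The first bound.* Draw $\sigma$ uniformly and let $R$ be the estimate. Call $i$ *wrong* if $\sigma_i=1$ and $\xi_i\in R$, or if $\sigma_i=-1$ and $\xi_i\notin R$. Let $W$ be the number of wrong indices.

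Given that $i$ is not among the $2N$ drawn indices, $\sigma_i$ is independent of $R$, so $i$ is wrong with probability $1/2$. If $N\le M/(64\epsilon)=1/(4\beta)$, then
$$\mathrm E\,W\ge\frac M2(1-\beta)^{2N}\ge\frac M4.$$
On the other hand, an $\epsilon$-accurate set has $\beta W\le2\epsilon$, that is, $W\le M/8$. Since $W\le M$ always and $\delta\le1/8$,
$$\mathrm E\,W\le\frac M8+\frac{7M}8\,\delta<\frac M4,$$
a contradiction.

*The second bound.* Now let $\iota=1$ with probability $2\epsilon$ and $\iota=0$ otherwise. The estimate is not $\epsilon$-accurate if the index $1$ is wrong. Hence
$$\delta\ge\tfrac12(1-2\epsilon)^{2N}\ge\tfrac12\exp(-6\epsilon N).$$
For $\delta\le1/8$, this gives $N\ge\log(\delta^{-1})/(9\epsilon)$. ∎

*Proof of Theorem 2.* The instances of Proposition 4 with $\mathcal K=\Sigma_q$ have $g(v^*,\cdot)\le0$ on $\mathcal D$, so they satisfy Assumption 2. The lower bound then follows from Propositions 3 and 4.

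For the upper bound, turn each pair $(\breve x^{(i)},\hat x^{(i)})$ into one labelled point by tossing a fair coin. On heads, use $(\hat x^{(i)},0)$. On tails, use $(\breve x^{(i)},1)$ if $\breve x^{(i)}\in\mathcal R_p^\gamma$, and the origin with label $1$ otherwise. Membership in $\mathcal R_p^\gamma$ is read from the trajectory.

By Assumption 2, $h_{v^*}$ has zero error on the resulting distribution. Lemma 3 and Proposition 2 give a classifier $h$ with error at most $\epsilon/2$, with probability at least $1-\delta$, once $N\ge C(d+\log\delta^{-1})/\epsilon$. The set $R=\{h=1\}$ then satisfies
$$\tfrac12\mathrm P\{\hat x\in R\}+\tfrac12\mathrm P\{\breve x\in\mathcal R_p^\gamma\setminus R\}\le\epsilon/2,$$
so it is $\epsilon$-accurate.

Finally, for fixed $q$ we have $\omega\ge4^{-q}$, $n_q\asymp n^q$ and $n_{2q}\asymp n^{2q}$. ∎

**Remark.** The estimator in this proof need not return a polynomial sublevel set, and we make no claim about its running time. The estimator of Theorem 1(a) is a single semidefinite program.

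### D. Nonnegative Polynomials

Let $N_+^*$ be the value of Problem 1 when $\Sigma_q$ is replaced by $\mathcal P_q$ in Assumption 2.

**Theorem 3.** Let $q\ge2$, $n\ge2q+1$ and $\gamma\le\gamma_n:=1/(4K_{2q}\sqrt n)$. Then
$$N_+^*\ge\frac1{128\epsilon}\Big(\frac n{4q}\Big)^{2q}.$$
In contrast, $N^*=O(n^{q+1}/\epsilon)$ for $\gamma=\gamma_n$ and fixed $q,\delta$.

*Proof.* Put $k=\lfloor(n-1)/(2q)\rfloor\ge n/(4q)$. Split the first $2qk$ coordinates of $x$ into blocks $y=(y^1,\dots,y^{2q})$ of length $k$. For a sign array $T$ supplied by Lemma 5 with $t=2q$, define
$$w_T(x)=\Big(\frac{\|y\|^2}{2q}\Big)^q+2\gamma\,T(y^1,\dots,y^{2q}).$$

We have $2\gamma\|T\|\le1/2$. The inequality of arithmetic and geometric means gives $\prod_j\|y^j\|\le(\|y\|^2/(2q))^q$. Hence $w_T>0$ for $y\ne0$. As a function of $y$, the root $\sqrt{w_T}$ is therefore smooth away from zero and positively homogeneous of degree $q$, so it is locally Lipschitz.

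Moreover, $w_T$ vanishes on $\mathbb Re_n$, and its value at $y=(e_{i_1},\dots,e_{i_{2q}})$ is $1+2\gamma T_{i_1\dots i_{2q}}$. The points indexed by $J$ thus form a $\gamma$-family in $\mathcal P_q$ of size at least $k^{2q}/2$. Proposition 4 gives the lower bound. The bound on $N^*$ follows from Theorem 2. ∎

## VI. Examples

### A. Ellipsoidal Estimates

For $q=1$ and fixed $\delta$, Theorem 2 gives
$$N^*\asymp\min\{n^2,\ n/\gamma^2\}/\epsilon.$$
The order of (1) is thus optimal precisely when $\gamma=O(n^{-1/2})$. At a fixed margin, the number of trajectories is linear in $n$, although an ellipsoid has quadratically many parameters.

The hard systems are simple in this case. In (8), take the nodes $y_i=\sqrt{\gamma/2}\,e_i$, so that $\ell(y)=\sqrt{2/\gamma}\,y$. The matrix in (8), including the factor $1/2$, has norm at most one. Hence $\sqrt{w_S}$ is a seminorm bounded by $\sqrt{2/\gamma}\,\|x\|$. The map (9) then has Lipschitz constant at most $4/\gamma$, and the horizon $p=\lceil2/\gamma\rceil$ suffices. Neither depends on $n$.

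### B. Reachable Sets

Let $z$ be a random reachable state and apply Proposition 1 with $a=0$ and $b=1$. A sample of size
$$O\big(\epsilon^{-1}(n_q\theta^{-2}\log^2\epsilon^{-1}+\log\delta^{-1})\big)$$
suffices for the following to hold with probability at least $1-\delta$. Whenever $v\in\Sigma_q$ and $\{v\le1\}$ contains the samples, the enlarged set $\{v\le1+\theta\}$ has probability at least $1-\epsilon$.

This holds however $v$ was computed. In particular, it covers the ellipsoids of [3] and the Christoffel sets of [4], whose a priori bounds for the set without enlargement scale with $n_{2q}$. For the special case of minimum-volume ellipsoids, a similar saving follows from core sets [22].

## VII. Conclusion

Under a relative margin $\gamma$ and Assumption 2, the sample complexity of region-of-attraction estimation with sums of squares of fixed degree is governed by $\min\{n_{2q},n_q/\gamma^2\}$. At fixed confidence, the algorithm of [1] is optimal up to logarithmic factors in the accuracy, even among estimators that use whole trajectories.

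The gain concerns high dimensions, and our constants do not improve (1) for the planar examples of [1]. The lower bounds use discrete worst-case distributions. They do not cover a prescribed distribution or adaptively chosen initial conditions. We also leave open whether the factor $\omega$ can be removed when $n$, $q$ and $1/\gamma$ all grow.

## Appendix: Proof of Lemma 5

The unit sphere of $\mathbb R^k$ has a $1/(2t)$-net $\mathcal N$ with at most $(1+4t)^k$ points. Replacing the $t$ arguments of $T$ by net points, one at a time, changes its value by at most $\|T\|/2$ in total. Hence
$$\|T\|\le2\max_{u_1,\dots,u_t\in\mathcal N}T(u_1,\dots,u_t).$$

Let $T$ have independent uniform signs. For fixed unit vectors, $T(u_1,\dots,u_t)$ is a sum of these signs with coefficients whose squares add to one. By Hoeffding's inequality, it exceeds $a>0$ with probability at most $\exp(-a^2/2)$. Taking $a=K_t\sqrt k/2$ and a union bound over $\mathcal N^t$ gives
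$$\mathrm P\{\|T\|>K_t\sqrt k\}\le\exp(-k)<\tfrac12.$$

With $M=k^t$, more than $2^{M-1}$ sign arrays therefore satisfy the norm bound. By the Sauer–Shelah lemma [23], a subset of $\{-1,1\}^M$ that shatters no set of at least $M/2$ coordinates has at most $\sum_{j<M/2}\binom Mj\le2^{M-1}$ elements. These arrays thus shatter a set $J$ with $|J|\ge M/2$. ∎
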